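# Learning Gaussian Location Mixtures in Nearly Linear Time via Restarted Frames and Random Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract**

We learn any mixture of $k$ identity-covariance Gaussians in $\mathbb R^d$ to total variation error $\varepsilon$ from $d\varepsilon^{-2}\,\mathrm{poly}(k,\log(1/\varepsilon))$ samples. The dimension, means and weights are unrestricted. In the exact-real model, the training time is linear in the size of the data, up to a factor polynomial in $k$ and logarithms. The output is a normalized density that can be stored, evaluated exactly and sampled exactly at cost $d\,\mathrm{poly}(k,\log(1/\varepsilon))$. The learners of Zheng, Xie and He and of Tuan and Hiep have polynomial bounds in $1/\varepsilon$. Our result reaches the optimal exponent two for samples and training, and makes the cost of the learned model polylogarithmic.

The main step constructs a function space of dimension $\mathrm{poly}(k,\log(1/\varepsilon))$ that nearly contains every significant component of a low-dimensional projection. Restarting a moment compression at each coordinate raises its error to a power at polynomial cost in dimension. A random quadrature then fits the density in this space in $L^1$.

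**Contents**

1. Introduction and main result
2. Four components of the learner
3. Independent views and localized compression
4. A cover with nearly accuracy-free radius
5. A dictionary of polylogarithmic size
6. Linear fitting with a random quadrature
7. Exact evaluation and sampling with deterministic cost
8. Dimension reduction with unrestricted means
9. Unknown variance and computational scope

## 1 Introduction and main result

A mixture of $k$ Gaussians in $\mathbb R^d$ is described by about $kd$ numbers, however accurately we wish to learn it. With unlimited computation, its estimation error therefore decays essentially like $n^{-1/2}$. Moment algorithms that are efficient in $k$ pay much more for accuracy. Their cost is exponential in the degree and squared radius of a local expansion, and both grow like $\log(1/\varepsilon)$. We ask whether polynomial dependence on $k$ is compatible with paying for accuracy only what one pays to learn a single Gaussian.

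Zheng, Xie and He [ZXH, Theorem 1.1] gave a learner for arbitrary means and weights. Its sample size, training time, description size and time per output are polynomial in $d$, $k$, $1/\varepsilon$ and $\log(1/\delta)$. They ask for smaller exponents and for normalized density evaluation. Tuan and Hiep [TH26] also prove polynomial learnability, including in the bit model. We improve all four bounds of [ZXH] in their dependence on the accuracy, and we provide an exactly normalized density.

The observations are independent draws from
$$P=\sum_{i=1}^k w_i\,\mathcal N(\mu_i,I_d),\qquad w_i\ge0,\quad \sum_iw_i=1,\quad \mu_i\in\mathbb R^d. \tag{1}$$

**Theorem 1.1 (Near-parametric learning in nearly linear time).** *There is a universal constant $C$ with the following property. Let $d,k\ge1$ and $0<\varepsilon,\delta<1/4$, and put $K=2k\log(1/\varepsilon)$. Given samples from (1), an algorithm returns a probability density $q$ such that $\mathrm{TV}(P,q)\le\varepsilon$ with probability at least $1-\delta$. On every outcome:*

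1. *it draws at most $(Ck^2d+K^C)\,\varepsilon^{-2}\log(1/\delta)$ samples;*
2. *it trains in at most $d^2\varepsilon^{-2}\,(K\log(d/\delta))^C$ operations;*
3. *$q$ occupies at most $dK^C$ registers, and $dK^C$ operations suffice to evaluate $q(x)$ exactly or to draw an exact sample from $q$.*

We use the exact-real model of [ZXH]. Arithmetic, comparisons, square roots, exponentials, logarithms, and Gaussian or uniform draws have unit cost. We store $\pi$ as a constant. A known common covariance is handled by whitening, at an extra $O(d^2)$ operations per observation or query once it has been factored.

A single Gaussian already requires $\Omega(d/\varepsilon^2)$ samples, which comprise $\Omega(d^2/\varepsilon^2)$ numbers. Thus the powers of $d$ and $\varepsilon$ in part 1 are optimal, and part 2 matches the size of that input up to the stated factor. At constant confidence, the error after $n$ samples is
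$$O\Big(k\sqrt{d/n}+(k\log n)^C/\sqrt n\Big)$$
in every dimension.

**Relation to prior work.** Without a time bound, $\widetilde O(kd/\varepsilon^2)$ samples suffice [ABH+20]. Diakonikolas and Kane gave a quasipolynomial learner [DK20], and a polynomial one for means in a ball of radius $O(\sqrt{\log k})$ [DK25].

Near-parametric rates were known when some parameter may enter the exponent. For fixed $k$ and fixed radius, the minimax Hellinger rate is $\sqrt{d/n}$ [DWYZ23]. He and Cheng attain it with a proper estimator whose time exponent grows with $k$ [HC26]. Under a tail condition on the means, [TH26, Corollary 4.8] gives error of order $(\log n)^{d/2}n^{-1/2}$. On the line, near-optimal rates are attained in nearly linear time [ADLS17, CL26]. In Theorem 1.1 neither $k$ nor $d$ occurs in an exponent.

Several of our tools come from earlier work.

- Recursive moment compression is due to [LL22, DK25]. Gating on an independent view appears in [ZXH, TH26], and we use the nearest-center gate of [TH26].
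- Cao, Qi and Wang [CQW26] shrink a cover for mixed regression by sampling from the squares of a compressed tensor and then pruning. Section 4 follows that outline. It reaches degree $O(\log k)$ by an entropy argument of the kind used in [BH13].
- Our function representation is the tensor train [Ose11]. The quadrature combines particle resampling [Del04] with $\ell_1$ row sampling [DDH+09], using square roots of leverage scores as in [MSSW18].
- Section 7 uses the truncation of signed marginals from [BMS17]. Section 8 adapts the subspace augmentation of [HC26].

### 1.1 From coarse frames to an accurate learner

Compression estimates a rank-$k$ matrix and keeps its leading subspace. With about $\alpha^{-2}$ samples the matrix is known to accuracy $\alpha$. A component of weight $w$ is then captured only to accuracy $\sqrt{\alpha/w}$, whereas we need $\alpha/w$. We must also avoid losing any power of $1/\alpha$ elsewhere.

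**A radius that barely depends on the accuracy.** Expanding at radius $R$ costs $e^{O(R^2)}$. In dimension $s$, we cover all means of weight at least $\alpha$ by $4k$ balls with $R^2=O(\log(ks)+\log\log(1/\alpha))$. The expansion cost is then polylogarithmic in $1/\alpha$.

**Restarting a compression.** The error made by one compression step lies in a known small space. We keep that space and start a new compression on the remaining coordinates. After three restarts, every unrepresented term is a product of four errors. This gain removes the square root, and also pays for using damped features of small variance.

**Fitting in $L^1$.** Hermite coefficients have large variance under a shifted Gaussian. We instead fit with bounded test functions, obtained from a basis that is well conditioned in $L^1$. Their integrals are computed by a particle system whose relative second moment is bounded by a constant.

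## 2 Four components of the learner

Constants $C$ are universal and may change between occurrences. We write $|\cdot|$ for Euclidean and Frobenius norms and $\varphi$ for the standard Gaussian density.

Most of the work concerns a mixture $p=\sum_iw_ip_i$ on $\mathbb R^s$, where $p_i=\varphi(\cdot-\mu_i)$. Fix $0<\alpha<1/4$ and put
$$L=2ks\log(1/\alpha).$$
A component is *heavy* if $w_i\ge\alpha$. An *$r$-cover* is a list of centers with one within distance $r$ of each heavy mean.

A *train of size* $M\ge\max(s,2)$ is a row-vector-valued function
$$F(x)=A_1(x_1)\cdots A_s(x_s),$$
where the matrices have dimensions at most $M$ and $A_1$ has one row. Axis $j$ has at most $M$ disjoint half-open intervals, each of length at most $M$. The entries of $A_j$ are polynomials of degree at most $M$ on each interval, and vanish elsewhere.

The *span* of $F$ consists of the functions $F\theta$. We call $F$ *$B$-conditioned* if
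$$\int|F|\le B\qquad\text{and}\qquad |\theta|\le B\|F\theta\|_1\quad\text{for all }\theta. \tag{2}$$

**Theorem 2.1 (Polylogarithmic dictionary).** *With $L^C\alpha^{-2}$ samples and operations one can construct a train $F$ of size $L^C$ such that, with probability at least $0.98$,*
$$w_i\,\mathrm{dist}_{L^1}(p_i,\operatorname{span}F)\le\alpha\qquad\text{for every }i.$$

**Theorem 2.2 (Conditioning and fitting).** *Let $F$ be a train of size $M$. The following hold for a prescribed $B=M^C$.*

*(a) With $M^C$ operations and no samples, one can construct a train of size $M$ that is, with probability at least $0.99$, a $B$-conditioned basis of $\operatorname{span}F$.*

*(b) Suppose $F$ is $B$-conditioned and a density $p$ is within $\eta\le1$ of its span in $L^1$. With $M^C\eta^{-2}$ samples and operations one can find $H\in\operatorname{span}F$ such that $\|H-p\|_1\le7B^4\eta$ with probability at least $0.99$.*

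**Theorem 2.3 (Exact density).** *A scalar train $H$ of size $M$ and a number $0<\eta<1/4$ determine a probability density $q$ that can be stored, evaluated and sampled at cost $(M\log(1/\eta))^C$. If $\|H-p\|_1\le\eta$ for a mixture $p$ as above, then $\|q-p\|_1\le Cs\eta\log(M/\eta)$.*

**Theorem 2.4 (Dimension reduction).** *With $(Ck^2d+K^C)\varepsilon^{-2}$ samples from (1) and $d^2\varepsilon^{-2}(K\log4d)^C$ operations, one can find an orthonormal basis of a subspace $A'$ of dimension at most $K^C$. With probability at least $0.85$, $P$ is within $8\varepsilon$ in $L^1$ of the product of its marginal on $A'$ and the standard Gaussian on $A'^\perp$.*

### 2.1 An explicit schedule

Put $K_s=2ks\log(1/\varepsilon)\ge2$ and $\alpha=\varepsilon K_s^{-C_1}$. Then $L\le(1+C_1)K_s^2$. For any fixed exponent $C_0$, a sufficiently large constant $C_1$ therefore gives
$$L^{C_0}\alpha\le\varepsilon,\qquad L\le K_s^C,\qquad \alpha^{-1}\le K_s^C/\varepsilon. \tag{3}$$

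**Proposition 2.5.** *In dimension $s$, using $K_s^C\varepsilon^{-2}$ samples and operations, one can find a density $q$ with $\|q-p\|_1\le\varepsilon$ with probability at least $0.96$. It is stored, evaluated and sampled at cost $K_s^C$.*

*Proof.* The span from Theorem 2.1 is within $k\alpha$ of $p$. Theorem 2.2 produces a scalar train within $L^C\alpha$ of $p$. Theorem 2.3 turns it into a density within $L^{C_0}\alpha$ of $p$, for a universal $C_0$. Now use (3). □

### 2.2 Proof of the statistical guarantee

Apply Theorem 2.4 with accuracy $\varepsilon/50$. Apply Proposition 2.5 with the same accuracy to fresh samples projected onto $A'$. Multiply the result by the standard Gaussian density on $A'^\perp$. With probability at least $0.8$, this density is within $\varepsilon/10$ of $P$ in total variation.

Perform $J=O(\log(1/\delta))$ independent runs, giving $q_1,\dots,q_J$. Except with probability $\delta/2$, more than half succeed. Since
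$$\mathrm{TV}(q_a,q_b)=\mathbb E_{x\sim q_a}\big(1-q_b(x)/q_a(x)\big)_+,$$
we can estimate all pairwise distances within $\varepsilon/10$, except with probability $\delta/2$, from $O(\varepsilon^{-2}\log(J/\delta))$ simulated points per pair.

Return a candidate whose estimated distance to more than half of the list is at most $3\varepsilon/10$. Every successful run qualifies. Every qualifying run is within $4\varepsilon/10$ of a successful one, and hence within $\varepsilon$ of $P$.

### 2.3 Cost on every outcome

Since $s=\dim A'\le K^C$, we have $K_s\le K^C$. Projecting a vector onto $A'$ or $A'^\perp$ takes $O(ds)$ operations. The three bounds of Theorem 1.1 follow.

All batch sizes and loop bounds below are fixed in advance, independently of the magnitudes of the data. If a required list is empty or a required inverse does not exist, the algorithm returns the standard Gaussian. It remains to prove Theorems 2.1–2.4.

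## 3 Independent views and localized compression

Let $X\sim\mathcal N(\mu,\sigma^2I)$, and let $G_1,\dots,G_h$ be independent standard Gaussians with average $\bar G$. The *views* $X+\sigma\sqrt h\,(G_j-\bar G)$ are jointly Gaussian and uncorrelated. They are therefore independent, with law $\mathcal N(\mu,h\sigma^2I)$.

We use Gaussian hypercontractivity [OD14] in the following form. For $a\ge2$, multiplying the degree-$m$ Hermite part of a function by $(a-1)^{-m/2}$ is a contraction from $L^2$ to $L^a$. Also, $\mathbb Ef^4\le9^h(\mathbb Ef^2)^2$ for polynomials of degree at most $h$.

### 3.1 A magnitude-free range finder

A *frame* is a matrix with at most $k$ orthonormal rows. The next lemma is the randomized power method of [HMT11].

**Lemma 3.1.** *Given a symmetric $N\times N$ matrix $\widehat\Gamma$, one can compute a frame $U$ using $O(k\log(2Nk/\beta))$ matrix–vector products and $O(Nk^2)$ further operations. With probability at least $1-\beta$, the following holds. Whenever $\Gamma=\sum_{i\le k}\lambda_ix_ix_i^T$ with $\lambda_i\ge0$ and $\|\widehat\Gamma-\Gamma\|_{\rm op}\le\eta$,*
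$$\lambda_i\,|(I-U^TU)x_i|^2\le3\eta\qquad\text{for all }i.$$

*Proof.* If $N\le k$, take $U=I$. Otherwise let the rows of $U$ span the range of $\widehat\Gamma^m\Omega$, where $\Omega$ is an $N\times k$ standard Gaussian matrix.

Let the columns of $E$ be $k$ orthonormal eigenvectors of $\widehat\Gamma$ with eigenvalues of largest modulus. The other eigenvalues have modulus at most $\eta$. The matrix $W=I-\Omega(E^T\Omega)^{-1}E^T$ satisfies $E^TW=0$, so
$$\|(I-U^TU)\widehat\Gamma^m\|_{\rm op}=\|(I-U^TU)\widehat\Gamma^mW\|_{\rm op}\le\eta^m\|W\|_{\rm op}.$$
Each row of $E^T\Omega$ is at distance $|\mathcal N(0,1)|$ from the span of the others. Hence $\|W\|_{\rm op}\le(2Nk/\beta)^C$ with probability $1-\beta$. Choose $m$ so that this is at most $2^m$.

For a unit vector $v\in\ker U$, Jensen's inequality gives $|\widehat\Gamma v|^m\le|\widehat\Gamma^mv|\le(2\eta)^m$. Thus $\lambda_i\langle x_i,v\rangle^2\le v^T\Gamma v\le3\eta$. □

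### 3.2 Compression near a center

Fix an $r$-cover. Assign a view of covariance $3I$ to its nearest center, breaking ties by index.

Let $\mu_i$ be heavy, and let $c_0$ be a center within $r$ of it. By the triangle inequality, the halfspace $\{x:|x-c|\le|x-c_0|\}$ is at distance at least $(|\mu_i-c|-r)/2$ from $\mu_i$. The assignment probabilities therefore satisfy
$$z_i(c)\le\exp\big(-(|\mu_i-c|-r)_+^2/24\big). \tag{4}$$

Suppose there are at most $4k$ centers and $r^2\ge24\log(4k)$. For each heavy $i$, fix a center maximizing $z_i(c)$ and call it the *home* of $i$. At the home, $z_i(c)\ge1/(4k)$, and so $|\mu_i-c|\le2r$ by (4).

**Lemma 3.2 (Localized compression).** *Fix a center $c$ of such a cover. Let $f(V)\in\mathbb R^N$ be a possibly randomized function such that, for every $\mu$ and $V\sim\mathcal N(\mu,3I)$,*
$$\mathbb E_\mu|f|^4\le\Lambda\exp\big((|\mu-c|-2r)_+^2/24\big),\qquad\Lambda\ge1. \tag{5}$$
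*Let $0<\xi,\beta<1$. Suppose $N,\Lambda,\xi^{-1},\beta^{-1}$ and the cost of $f$ are $L^{O(1)}$. With $L^{O(1)}\alpha^{-2}$ samples and operations one can find a frame $U$ such that, with probability $1-\beta$, every heavy $i$ with home $c$ satisfies*
$$|(I-U^TU)\,\mathbb E_{\mu_i}f|^2\le\xi\alpha/w_i.$$

*Proof.* Put $b=(2\Lambda/\xi)\alpha^{-1/4}$, $\bar f=f\mathbf 1_{|f|\le b}$ and $x_i=\mathbb E_{\mu_i}\bar f$. If $i$ has home $c$, then
$$|x_i-\mathbb E_{\mu_i}f|\le\Lambda/b^3\le\tfrac12\sqrt{\xi\alpha}.$$

Split each sample into three views $V_0,V_1,V_2$. Let $Z$ be the symmetric part of $\bar f(V_1)\bar f(V_2)^T$ if $V_0$ is assigned to $c$, and zero otherwise. The two evaluations use independent randomness. Then
$$\mathbb EZ=\sum_iw_iz_i(c)\,x_ix_i^T,$$
where the sum includes the light components.

By (4) and (5), heavy components contribute at most $\Lambda$ to $\mathbb E|Z|^2$. Light components contribute at most $k\alpha b^4=16k\Lambda^4/\xi^4$. Chebyshev's inequality shows that $L^{O(1)}\alpha^{-2}$ samples estimate $\mathbb EZ$ within $\xi\alpha/(48k)$, except with probability $\beta/2$.

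Lemma 3.1, with failure probability $\beta/2$, now gives $w_i|(I-U^TU)x_i|^2\le\xi\alpha/4$. Add the truncation bias. □

### 3.3 The residual identity

Given frames $U_l$, set $\Phi_0=1$ and $\Phi_l=U_l(\Phi_{l-1}\otimes I)$. Each $\Phi_l$ is a frame, and it is applied to a product vector by $l$ small matrix multiplications.

For vectors $a_1,\dots,a_n$, put $y_l=\Phi_l^T\Phi_l(a_1\otimes\cdots\otimes a_l)$ and $e_l=y_{l-1}\otimes a_l-y_l$, with $y_0=1$. Telescoping gives
$$a_1\otimes\cdots\otimes a_n=y_n+\sum_{l=1}^ne_l\otimes a_{l+1}\otimes\cdots\otimes a_n. \tag{6}$$
The residual $e_l$ lies in the row space of $\Phi_{l-1}\otimes I$, and
$$|e_l|=\big|(I-U_l^TU_l)(\Phi_{l-1}\otimes I)(a_1\otimes\cdots\otimes a_l)\big|.$$
This is the quantity that Lemma 3.2 controls. Each application of that lemma uses fresh samples.

## 4 A cover with nearly accuracy-free radius

**Proposition 4.1.** *For a prescribed $R=C\sqrt{\log L}$, one can find at most $4k$ centers that form an $R$-cover with probability at least $0.99$. The cost is $L^C\alpha^{-2}$ samples and operations.*

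We show how to halve the radius of a cover, and then iterate. In this section,
$$\zeta=10^{-5},\qquad D=\lceil\zeta^{-2}\log(2k)\rceil.$$

### 4.1 Decoding a tensor power

**Lemma 4.2.** *Let $\Phi_D$ be a recursive frame on $(\mathbb R^{s+1})^{\otimes D}$. In $L^C$ operations one can draw a matrix $\varrho$ with the following property. For every unit vector $v$ such that $v^{\otimes D}$ is within $\zeta$ of the row space of $\Phi_D$,*
$$\mathbb P\big(|\varrho-vv^T|\le84\zeta\big)\ge1/(2k).$$

*Proof.* We may assume that $\Phi_D$ has $\kappa\ge1$ rows. All densities in this proof are relative to standard Gaussian measure. Define the probability density
$$Q(g_1,\dots,g_D)=|\Phi_D(g_1\otimes\cdots\otimes g_D)|^2/\kappa.$$
Given $g_1,\dots,g_{h-1}$, the conditional density of $g_h$ is $g^T\varrho_hg$, where $\varrho_h\succeq0$ has trace one. The vector inside the norm is a product of small matrices, each linear in one $g_j$. We compute $\varrho_h$ by averaging out $g_D,\dots,g_{h+1}$ in turn.

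To draw $g_h$, use a Cholesky factorization to write $\varrho_h$ as a convex combination of matrices $bb^T$ with $|b|=1$, and choose one term. The coordinate of $g_h$ along $b$ is a random sign times the length of a three-dimensional Gaussian. Its orthogonal part is standard Gaussian. We sample from $Q$ in this way and return $\varrho_h$ for a uniform $h\le D$.

Let $\psi$ be the normalized projection of $v^{\otimes D}$ onto the row space. Put
$$Q_\psi=\langle\psi,g_1\otimes\cdots\otimes g_D\rangle^2,\qquad Q_v=\prod_j\langle v,g_j\rangle^2.$$
Then $Q_\psi\le kQ$, so $D_{\rm KL}(Q_\psi\|Q)\le\log k$. Average over $h$ and over a history drawn from $Q_\psi$. By the chain rule and Pinsker's inequality, the conditional densities of $g_h$ under $Q_\psi$ and $Q$ have mean $L^1$ distance at most $\sqrt{2\log k/D}\le\sqrt2\,\zeta$.

Cauchy–Schwarz gives
$$\|Q_\psi-Q_v\|_1\le|\psi-v^{\otimes D}|\,|\psi+v^{\otimes D}|\le2\zeta.$$
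Compare the marginals on the first $h$ and the first $h-1$ variables. This shows that the conditional density under $Q_\psi$ has mean distance at most $4\zeta$ from $\langle v,g\rangle^2$. Thus $g^T(\varrho_h-vv^T)g$ has mean $L^1$ norm at most $6\zeta$.

For a quadratic polynomial $f$, Hölder's inequality and $\|f\|_4\le3\|f\|_2$ give $\|f\|_2\le9\|f\|_1$. For symmetric traceless $\Delta$ we have $\|g^T\Delta g\|_2=\sqrt2|\Delta|$. Hence $|\varrho_h-vv^T|$ has mean at most $42\zeta$ under $Q_\psi$. Markov's inequality and $Q\ge Q_\psi/k$ finish the proof. □

### 4.2 Shrinking the radius

Take an $r$-cover with at most $4k$ centers and $r^2\ge\max\{D,24\log(4k)\}$. For a center $c$, put
$$u(x)=\big(1,(x-c)/(2r)\big)\in\mathbb R^{s+1}.$$
We build $\Phi_1,\dots,\Phi_D$ by Lemma 3.2. At level $h$, split the view $V$ into $h$ further views $V^{(1)},\dots,V^{(h)}$, and use
$$f=(\Phi_{h-1}\otimes I)\big(u(V^{(1)})\otimes\cdots\otimes u(V^{(h)})\big).$$

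The factors are independent, with mean $u(\mu)$ and covariance at most $3h/(4r^2)\,I\preceq I$. Each of the $N\le k(s+1)$ coordinates of $f$ therefore has second moment at most $(|u(\mu)|^2+1)^h$.

With $y=(|\mu-c|-2r)_+$ we have $|u(\mu)|^2+1\le3e^{y/r}$. Hypercontractivity and $r^2\ge D$ give
$$\mathbb E_\mu|f|^4\le N^2\,81^De^{2Dy/r}\le N^2\,81^De^{24D}e^{y^2/24}.$$
Since $D=O(\log2k)$, condition (5) holds with $\Lambda=L^C$. Take $\xi=(\zeta/D)^2$.

Let $i$ be heavy with home $c$, and put $u=u(\mu_i)$. Then $1\le|u|^2\le2$, and every residual has norm at most $\zeta/D$. By (6), the vector $v=u/|u|$ satisfies the hypothesis of Lemma 4.2.

Write the first column of $\varrho$ as $(\varrho_{00},\varrho_{*0})$, and form the candidate
$$c+2r\,\varrho_{*0}/\max(\varrho_{00},1/2).$$
For $\varrho=vv^T$ this equals $\mu_i$, and in that case $\varrho_{00}\ge1/2$ and $|\varrho_{*0}|\le1/2$. In general its error is therefore at most $8r|\varrho-vv^T|$. On the event in Lemma 4.2, this is less than $r'=r/18$.

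Draw $\lceil2k\log(k/\beta)\rceil$ candidates per center. If all compressions succeed, the resulting $J\le L^C$ candidates form an $r'$-cover except with probability $\beta$.

### 4.3 Pruning the list

Assume also that $r'^2\ge6\log(4J)$. Let $z_i\in\mathbb R^J$ be the vector of assignment probabilities for the new list. For heavy $i$, let $S_i$ be the set of candidates within $3r'$ of $\mu_i$. We have $|z_i|\ge J^{-1/2}$. By (4), the part of $z_i$ outside $S_i$ has norm at most $\sqrt J\,e^{-r'^2/6}\le|z_i|/4$.

The joint law of the assignments of two views is the matrix $\sum_iw_iz_iz_i^T$. Estimate it within $\alpha/(48J)$ by symmetrized frequencies, using $L^C\alpha^{-2}$ samples. Lemma 3.1 gives a projector $\Pi$ of rank at most $k$ with $|(I-\Pi)z_i|\le|z_i|/4$ for all heavy $i$. Therefore
$$\tfrac12|z_i|\le|\Pi(z_i\mathbf 1_{S_i})|\le|z_i|\Big(\sum_{c\in S_i}\Pi_{cc}\Big)^{1/2}.$$

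Give candidate $c$ the score $\Pi_{cc}\ge0$. Call a candidate *rich* if the scores within distance $4r'$ of it sum to at least $1/4$. By the last display, every candidate within $r'$ of a heavy mean is rich.

Keep a maximal set of rich candidates with pairwise distances greater than $8r'$. Their balls are disjoint and the total score is at most $k$, so at most $4k$ remain. They form a cover of radius $9r'=r/2$.

### 4.4 Proof of Proposition 4.1

Draw $n_0=\lceil\alpha^{-1}\log(1000k)\rceil$ samples, and put $r_0=\sqrt s+\sqrt{2\log(1000n_0)}$. Except with probability $0.002$, every heavy component occurs and every sample is within $r_0$ of its own mean.

Scan the samples, keeping one if it is farther than $2r_0$ from all those already kept, and stop at $k$. On the preceding event at most one is kept per component, and the result is a $3r_0$-cover.

Since $r_0\le CL$, there will be $O(\log L)$ halving rounds. Give each randomized step failure probability $\beta=L^{-C}$, so that these probabilities total at most $0.008$. Then choose $R=C\sqrt{\log L}$ so that all conditions on $r$ above hold for $r\ge R$. Halve the radius until it is at most $R$. □

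## 5 A dictionary of polylogarithmic size

We prove Theorem 2.1. Start from the cover of Proposition 4.1, and set
$$\tau=\frac1{105},\qquad\xi=\frac{e^{-210R^2}}{4s^2},\qquad D=\Big\lceil\log\frac1{\xi\alpha}\Big\rceil.$$
Both $\xi^{-1}$ and this new degree $D$ are at most $L^C$. We treat each center separately, translating it to the origin.

### 5.1 Damped features on coordinate intervals

Define vectors in $\mathbb R^{D+1}$ by
$$a(t)_m=\frac{\tau^{m/2}t^m}{\sqrt{m!}},\qquad b(t)_m=\frac{(3\tau)^{m/2}\,\mathrm{He}_m(t/\sqrt3)}{\sqrt{m!}}\qquad(0\le m\le D).$$
If $V\sim\mathcal N(\mu,3I)$ has coordinates $V_j$, then $b(V_j)\otimes\cdots\otimes b(V_l)$ has mean
$$x_{j,l}=a(\mu^{(j)})\otimes\cdots\otimes a(\mu^{(l)}),\qquad|x_{j,l}|\le e^{\tau|\mu|^2/2},$$
where $\mu^{(j)}$ is the $j$th coordinate of $\mu$.

Let $g$ be the inner product of this random tensor with a unit tensor. Since $3\tau=1/35$, hypercontractivity gives $\mathbb E_0|g|^{36}\le1$. The likelihood ratio of $\mathcal N(\mu,3I)$ to $\mathcal N(0,3I)$ has $L^{9/8}$ norm $e^{|\mu|^2/48}$. Hölder's inequality gives
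$$\mathbb E_\mu g^4\le e^{|\mu|^2/48}\le e^{R^2/6}\exp\big((|\mu|-2R)_+^2/24\big). \tag{7}$$
This bound does not depend on $D$.

For **every** starting coordinate $j$, build frames
$$\Phi_{j,j-1}=1,\qquad\Phi_{j,l}=U_{j,l}(\Phi_{j,l-1}\otimes I)\qquad(j\le l\le s).$$
We obtain $U_{j,l}$ by applying Lemma 3.2 to $(\Phi_{j,l-1}\otimes I)(b(V_j)\otimes\cdots\otimes b(V_l))$. By (7), we may take $\Lambda=k^2(D+1)^2e^{R^2/6}$. There are at most $4ks^2$ calls over all centers. We give them total failure probability $0.01$ and assume that they succeed.

### 5.2 Three restarts

Fix a heavy component $i$ with this center as its home, so that $|\mu_i|\le2R$. Put
$$\vartheta=s^2\xi\alpha/w_i\in[\xi\alpha,1].$$
Define $x_{j,l}$ using $\mu_i$, and let $y_{j,l}$ and $e_{j,l}$ be the corresponding projections and residuals. Lemma 3.2 and (6) give
$$x_{j,s}=y_{j,s}+\sum_{l=j}^se_{j,l}\otimes x_{l+1,s},\qquad|e_{j,l}|\le\sqrt\vartheta/s, \tag{8}$$
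where $x_{s+1,s}=y_{s+1,s}=1$.

Begin with $j=1$, and substitute (8) into its own last factor three times. Let $z$ be the sum of the terms ending in a factor $y$. Each has at most three residual factors. There are at most $s^4$ other terms, and each has four residual factors and one factor $x$. Hence
$$|x_{1,s}-z|\le\vartheta^2e^{2\tau R^2}. \tag{9}$$

Each $e_{j,l}$ lies in the row space of $\Phi_{j,l-1}\otimes I$, and each $y_{j,s}$ lies in that of $\Phi_{j,s}$. Let $\mathcal T$ list all tensor products of at most three rows of the first kind followed by one row of the second kind, along consecutive intervals partitioning $\{1,\dots,s\}$. The last interval may be empty.

Then $z\in\operatorname{span}\mathcal T$. The list has at most $4s^3(k(D+1))^4\le L^C$ members. It is known to the algorithm and does not depend on $i$.

### 5.3 Removing the damping

For $0\le h\le D$ and a tensor $T$ indexed by $m\in\{0,\dots,D\}^s$, define
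$$\mathcal H_hT=\sum_{|m|_1\le h}\tau^{-|m|_1/2}\,T(m)\,\frac{\mathrm{He}_m}{\sqrt{m!}}.$$
Orthogonality gives $\|\mathcal H_hT\|_{L^2(\varphi)}\le\tau^{-h/2}|T|$.

The polynomial $\mathcal H_hx_{1,s}$ is the degree-$h$ truncation of the Hermite series $p_i/\varphi=\sum_m\mu_i^m\mathrm{He}_m/m!$. The omitted part has norm
$$\Big(\sum_{n>h}\frac{|\mu_i|^{2n}}{n!}\Big)^{1/2}\le\tau^{(h+1)/2}e^{|\mu_i|^2/(2\tau)}\le\tau^{(h+1)/2}e^{210R^2}.$$

Choose $h$ with $\tau^{(h+1)/2}<\vartheta\le\tau^{h/2}$. Since $\vartheta\ge\xi\alpha$ and $\sqrt\tau<1/e$, we have $0\le h\le D$. By (9), the polynomial $f_i=\mathcal H_hz$ satisfies
$$\|f_i-p_i/\varphi\|_{L^2(\varphi)}\le2\vartheta e^{210R^2}=\frac{\alpha}{2w_i}. \tag{10}$$
The degree $h$ depends on the unknown weight, so the dictionary will include every $h\le D$.

### 5.4 A piecewise polynomial train

Replace each univariate factor of $\varphi$ by its Taylor polynomial on $[-t,t)$, and by zero outside this interval. Call the product $\widetilde\varphi$. Take $t^2=C(R^2+\log(s/\alpha))$ and Taylor degree $Ct^2$. The Gaussian tail bound and the Taylor remainder give
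$$\|\widetilde\varphi/\varphi-1\|_{L^2(\varphi)}\le\alpha e^{-2R^2}/4.$$
By (10), $\|f_i\|_{L^2(\varphi)}\le2e^{2R^2}$. Cauchy–Schwarz now yields $\|\widetilde\varphi f_i-p_i\|_1\le\alpha/w_i$.

Let $F$ list the functions $\widetilde\varphi\,\mathcal H_hT$, translated back, over all centers, all $h\le D$ and all $T\in\mathcal T$. The required inequality holds for heavy components by the last bound. For light components it holds with the zero function.

It remains to check that $F$ is a train. By the frame recursion, $T(m)$ is a product of $s$ matrices of dimensions at most $k$, with the $j$th depending only on $m_j$. Carrying $m_1+\dots+m_j$ as an additional matrix index enforces $|m|_1\le h$, and enlarges dimensions by a factor $D+1$.

Summing each factor over $m_j$ gives a scalar train for $\widetilde\varphi\,\mathcal H_hT$. Stack these trains block diagonally, with their first rows concatenated. On each axis, the supporting intervals have a common refinement with at most $8k$ pieces. The resulting size is $L^C$. □

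## 6 Linear fitting with a random quadrature

We prove Theorem 2.2.

### 6.1 The quadrature

**Lemma 6.1.** *Given a train $F$ of size $M$, one can generate in $M^C$ operations a random positive measure $\nu$ with at most $M^C$ atoms such that:*

1. *$\mathbb E\int\psi\,d\nu=\int\psi\,dx$ for every integrable $\psi$ that vanishes wherever $F$ does;*
2. *$\mathbb E\big(\int|f|\,d\nu\big)^2\le e^3\|f\|_1^2$ for every $f\in\operatorname{span}F$.*

*Proof.* Put $m=2sM(M+1)^2$, $N=s^2M^2m$ and $F_j=A_1\cdots A_j$. Starting from unit mass on the empty prefix, we construct measures $\nu_j$ on $\mathbb R^j$ with at most $N$ atoms, counted with multiplicity.

*Extension.* Divide each interval $I$ of axis $j$ into $m$ equal parts. Put mass $|I|/m$ at a uniform point of each part. Let $\nu_j'$ be the product of $\nu_{j-1}$ with this measure. It has at most $NMm$ atoms $x_a$, with masses $\omega_a$.

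*Resampling.* Form the matrix with rows $r_a=\omega_aF_j(x_a)$, and compute an orthonormal basis of its column space. Let $\ell_a$ be the norm of row $a$ of that basis. Cauchy–Schwarz gives
$$|r_a\theta|\le\ell_a\sum_b|r_b\theta|\quad\text{for all }\theta,\qquad S:=\sum_a\ell_a\le\sqrt{M\cdot NMm}=N/s. \tag{11}$$
Draw $N$ independent indices with probabilities $\ell_a/S$. Give each selected point mass $\omega_aS/(N\ell_a)$, and call the result $\nu_j$. If $S=0$, put $\nu_j=0$. The output is $\nu=\nu_s$.

For nonnegative $\psi$ as in part 1, let $Z_j$ and $Z_j'$ be its integrals against $\nu_j\otimes dx_{>j}$ and $\nu_j'\otimes dx_{>j}$. Extension preserves conditional expectation. So does resampling, because $\ell_a=0$ forces $F$ to vanish at every continuation of $x_a$. This proves part 1, after splitting a general $\psi$ into its positive and negative parts.

For part 2, take $\psi=|f|$. A polynomial $g$ of degree at most $M$ on $I$ satisfies
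$$\sup_I|g|\le(M+1)^2|I|^{-1}\int_I|g|,$$
by its Legendre expansion. Its variation on $I$ is at most $2M\sup_I|g|$. Any of our Riemann sums for $|g|$ therefore has relative error at most $2M(M+1)^2/m=1/s$. Applying this with the other coordinates fixed gives $Z_j'\le(1+1/s)Z_{j-1}$.

Let $z_a$ be the contribution of atom $a$ to $Z_j'$. For each suffix, $f(x_a,x_{>j})=F_j(x_a)\theta(x_{>j})$ for a vector $\theta(x_{>j})$ that does not depend on $a$. Integrating (11) over the suffix gives $z_a\le\ell_aZ_j'$. Consequently,
$$\operatorname{Var}(Z_j\mid\nu_j')\le\frac SN\sum_{a:\ell_a>0}\frac{z_a^2}{\ell_a}\le\frac{Z_j'^2}{s}.$$
Thus $\mathbb EZ_s^2\le(1+1/s)^{3s}Z_0^2\le e^3\|f\|_1^2$. □

### 6.2 Conditioning the span

For any $B$-conditioned basis $F$ of the span, define
$$G=\int\frac{F^TF}{|F|}\,dx,\qquad\widehat G=\int\frac{F^TF}{|F|}\,d\bar\nu,$$
where $\bar\nu$ averages $n$ independent quadratures and $0/0=0$. By Cauchy–Schwarz, (2) and Lemma 6.1,
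$$\theta^TG\theta\ge\frac{\|F\theta\|_1^2}{\int|F|}\ge\frac{|\theta|^2}{B^3},\qquad\mathbb E|\widehat G-G|^2\le\frac{e^3M^2B^2}n. \tag{12}$$
For the second bound, dominate $|F|$ by the sum of the absolute values of its coordinates.

For the analysis, take an Auerbach basis $F_*$ of the span. Its coordinates have unit $L^1$ norm, and $\max_a|\theta_a|\le\|F_*\theta\|_1$. In particular it is $M$-conditioned. With $n=M^C$, (12) and Markov's inequality show that, with probability $0.99$,
$$\widehat G_*\succeq\frac I{2M^3},\qquad\int|F_*|\,d\bar\nu\le200M.$$
Since $\theta^T\widehat G_*\theta\le|\theta|\int|F_*\theta|\,d\bar\nu$, on this event
$$\frac{|\theta|}{2M^3}\le\int|F_*\theta|\,d\bar\nu\le200M|\theta|\qquad\text{for all }\theta.$$

The norms of $L^1(\bar\nu)$ and $L^1(dx)$ therefore agree on the span up to a factor $M^C$. As $\bar\nu$ has $M^C$ atoms, the same is true of the Euclidean norm of $(\omega_af(x_a))_a$.

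Apply Gram–Schmidt to the coordinates of the given train in this computable Euclidean norm, discarding zero vectors. The resulting basis is $M^C$-conditioned. It is obtained by multiplying $A_s$ by a constant matrix, so it is again a train. This proves part (a).

### 6.3 The fit

Let $F$ be $B$-conditioned, and suppose $\|F\theta-p\|_1\le\eta$. Then $|\theta|\le2B$. Let $\widehat b$ be the sample average of $F(X)^T/|F(X)|$. These vectors have norm at most one, so $|\mathbb E\widehat b-G\theta|\le\eta$.

Use $M^C\eta^{-2}$ samples and as many fresh quadratures. With probability $0.99$,
$$|\widehat b-\mathbb E\widehat b|\le\eta,\qquad|\widehat G-G|\le\eta/(2B^3).$$
By (12), the vector $\widehat\theta=\widehat G^{-1}\widehat b$ satisfies
$$|\widehat\theta-\theta|\le2B^3\,|\widehat b-\widehat G\theta|\le6B^3\eta.$$
Hence $H=F\widehat\theta$ has $\|H-p\|_1\le7B^4\eta$. □

## 7 Exact evaluation and sampling with deterministic cost

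We prove Theorem 2.3. Divide every interval of the train into $2^b$ equal cells, where $b=\lceil\log_2(M/\eta)\rceil$. Each cell has length at most $\eta$.

Arrange the product cells in a tree. A path chooses an interval on the first axis and bisects it $b$ times, then does the same on each later axis. The depth is $s(b+1)$. A node $v$ is a box-shaped set, and its signed mass $H(v)=\int_vH$ is a product of integrated matrices. We can compute it exactly in $M^C$ operations.

From $v$, move to a child $u$ with probability $q(u\mid v)$ proportional to $H(u)_+$. If all these numbers vanish, choose uniformly. At a leaf, return a uniform point of its cell. The density $q(x)$ is the product of the probabilities along the path of $x$, divided by the cell volume. It is zero outside the root. Both sampling and evaluation follow one path, which proves the cost bound.

Let $p'$ be the restriction of $p$ to the root, and write $p'(v)$ for its mass on a node. Both $\|p-p'\|_1$ and $\|H-p'\|_1$ are at most $\eta$. Taking positive parts cannot increase the distance to a nonnegative vector. Rescaling to that vector's total mass at most doubles the distance. Therefore
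$$\sum_{u\text{ child of }v}\big|p'(v)q(u\mid v)-p'(u)\big|\le2\sum_{u\text{ child of }v}|H(u)-p'(u)|.$$
This also holds when all the positive parts vanish.

Summed over one level, the right side is at most $2\eta$. By induction, the leaf masses of $q$ and $p'$ differ by at most $\eta+2s(b+1)\eta$ in total.

Averaging $p'$ over the cells of axis $j$ changes it in $L^1$ by at most $\eta\|\partial_jp\|_1\le\eta$. These averaging maps are contractions, so all axes together contribute at most $s\eta$. Hence $\|q-p\|_1\le(2+s+2s(b+1))\eta$. □

## 8 Dimension reduction with unrestricted means

We prove Theorem 2.4. If $d\le k$, take $A'=\mathbb R^d$. Otherwise we use two batches, of sizes
$$n_2=\lceil Ck(d+K^C)\varepsilon^{-2}\rceil,\qquad n_1=\lceil Ckn_2\rceil,$$
together with calls to the preceding procedures in dimension $k$.

### 8.1 A coarse subspace

Apply Lemma 3.1, with $\beta=0.01$, to $\widehat\Gamma=n_1^{-1}\sum_tX_tX_t^T-I$. Each matrix–vector product costs $O(n_1d)$. Let $A$ be the resulting row space, enlarged to dimension $k$ if necessary. Let $v_i$ be the projection of $\mu_i$ onto $A^\perp$.

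Condition on the labels. Write $N_i$ for the class sizes and $\bar X_i$ for the averages of the nonempty classes. Then
$$\sum_tX_tX_t^T=\sum_iN_i\bar X_i\bar X_i^T+W,$$
where $W$ is standard Wishart with between $n_1-k$ and $n_1$ degrees of freedom. Each of the following holds with probability $0.99$:
$$\|W/n_1-I\|_{\rm op}\le C\sqrt{d/n_1},\qquad\sum_iN_i|\bar X_i-\mu_i|^2\le100kd.$$
The first is the standard Gaussian matrix bound [Ver18], and the second is Markov's inequality. Lemma 3.1 now gives
$$\sum_i\frac{N_i}{n_1}|v_i|^2\le Ck\sqrt{d/n_1}+\frac{200kd}{n_1}\le\frac\varepsilon2.$$

Let $\mathcal I=\{i:N_i\ge n_1w_i/2\}$. By Chebyshev's inequality, the expected weight outside $\mathcal I$ is at most $4k/n_1$. Thus, with overall probability $0.96$,
$$\sum_{i\in\mathcal I}w_i|v_i|^2\le\varepsilon,\qquad\sum_{i\notin\mathcal I}w_i\le\frac{400k}{n_1}\le\frac{0.01}{n_2}. \tag{13}$$

### 8.2 Adding the first-order directions

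Write $X=(Y,Z)\in A\times A^\perp$, and let $p=\sum_iw_ip_i$ be the density of $Y$. Theorems 2.1 and 2.2(a) give a $B$-conditioned dictionary $F$ of size $M$. By (3), we can arrange
$$M,B\le K^C,\qquad\alpha\le\varepsilon/(Ck^2B^4),$$
at a cost of $K^C\varepsilon^{-2}$ samples. Proposition 2.5 gives a density $q_0$ with $\|q_0-p\|_1\le B^{-4}$. Put
$$\varpi=q_0+|F|/B,\qquad g=F/\varpi,$$
with $g=0$ where $\varpi=0$. Then $\int\varpi\le2$ and $|g|\le B$.

Draw $n=n_2$ fresh samples. Define $A'$ as the span of $A$ and the vectors $\sum_tg_a(Y_t)Z_t$, one for each coordinate $g_a$ of $g$. Its dimension is at most $k+M$, and all costs are as claimed.

Write $Z_t=v_{i_t}+G_t$, where $i_t$ is the label. Each of the following events has probability at least $0.99$.

1. Every label $i_t$ belongs to $\mathcal I$.
2. The empirical mean of $g(Y_t)^Tv_{i_t}^T\mathbf 1_{i_t\in\mathcal I}$ is within $10B/\sqrt n$ of its expectation.
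3. The empirical mean of $g(Y_t)^Tg(Y_t)$ is within $10B^2/\sqrt n$ of its expectation.
4. For all $\theta$ and all unit $e\in A^\perp$,
$$\Big|\frac1n\sum_t(g(Y_t)\theta)\langle e,G_t\rangle\Big|\le C\sqrt{\frac{d+M}n}\Big(\frac1n\sum_t(g(Y_t)\theta)^2\Big)^{1/2}.$$

The first follows from (13), and the next two from Chebyshev's inequality. For the fourth, condition on the $Y_t$. The vectors $(g(Y_t)\theta)_t$ then lie in a fixed space of dimension at most $M$. The independent Gaussian matrix, restricted to that space, has operator norm at most $C\sqrt{d+M}$.

The failure probabilities in this section total at most $0.04+0.03+0.04+0.04=0.15$. Assume that none of the failures occurs.

### 8.3 The projection error

Fix a unit vector $e\perp A'$, and put $f=\sum_{i\in\mathcal I}w_i\langle e,v_i\rangle p_i$. By Theorem 2.1 and (13), there is a $\theta$ with
$$\|f-F\theta\|_1\le\sum_{i\in\mathcal I}|v_i|\min(\alpha,w_i)\le\sqrt{k\alpha\varepsilon}.$$
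Let $S^2=\int(F\theta)^2/\varpi$. Cauchy–Schwarz and (2) give
$$\|F\theta\|_1\le2S,\qquad|\theta|\le2BS,\qquad|g\theta|\le2B^2S.$$

By event 3,
$$\frac1n\sum_t(g(Y_t)\theta)^2\le\int(g\theta)^2q_0+4B^4S^2\|p-q_0\|_1+\frac{40B^4S^2}{\sqrt n}\le6S^2.$$
By events 1 and 2, and because $\int(g\theta)(F\theta)=S^2$,
$$\frac1n\sum_t(g(Y_t)\theta)\langle e,v_{i_t}\rangle\ge S^2-2B^2S\sqrt{k\alpha\varepsilon}-\frac{20B^2S}{\sqrt n}.$$
The definition of $A'$ gives $\sum_t(g(Y_t)\theta)\langle e,Z_t\rangle=0$. Combining these facts with event 4 yields
$$S\le C\Big(\sqrt{\frac{d+M}n}+B^2\sqrt{k\alpha\varepsilon}+\frac{B^2}{\sqrt n}\Big)\le\frac\varepsilon{\sqrt k}.$$
Therefore $\|f\|_1\le3\varepsilon/\sqrt k$, simultaneously for all unit $e\perp A'$.

Let $v_i'$ be the projection of $\mu_i$ onto $A'^\perp$, and put $m(y)=\sum_{i\in\mathcal I}w_ip_i(y)v_i'$. Let $G$ be a standard Gaussian in the span of the $v_i'$. That span has dimension at most $k$, so
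$$\int|m|=\sqrt{\pi/2}\;\mathbb E\int|\langle G,m\rangle|\le\sqrt{\pi/2}\cdot\sqrt k\cdot\frac{3\varepsilon}{\sqrt k}\le4\varepsilon.$$

The product law in Theorem 2.4 is the mixture with means $\mu_i-v_i'$. Taylor's theorem gives
$$\|\varphi(\cdot-v)-(1+\langle v,\cdot\rangle)\varphi\|_1\le|v|^2.$$
Apply this on $A^\perp$ to $v_i$ and to $v_i-v_i'$, whose norm is no larger. The $L^1$ distance between the two mixtures is then at most
$$\int|m|+2\sum_{i\in\mathcal I}w_i|v_i|^2+2\sum_{i\notin\mathcal I}w_i\le8\varepsilon.$$
This proves Theorem 2.4 and completes the proof of Theorem 1.1. □

## 9 Unknown variance and computational scope

The sample bound and the small model persist when the common variance is unknown. We use the search over scales from [TH26, Corollary 9.3].

**Corollary 9.1.** *Suppose the common covariance is $\sigma^2I_d$ with $\sigma>0$ unknown. Then the guarantee of Theorem 1.1 and its parts 1 and 3 still hold, with training time $\mathrm{poly}(d,k,1/\varepsilon,\log(1/\delta))$.*

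*Proof.* Let $n\ge\varepsilon^{-2}$ be the sample size of one run in Section 2.2. Draw $k+1$ points, and let $g$ be the smallest gap between their first coordinates. Two points share a label, and every difference has density at most $1/\sigma$. Hence $\sigma\in[g/10,\,100(k+1)^2g]$ with probability at least $0.98$.

Cover this interval by a geometric grid of ratio $1+c/\sqrt{nd}$, for a small constant $c$. Replacing $\sigma$ by the nearest grid value changes the mixture by $O(c^2/n)$ in KL divergence. By Pinsker's inequality, it changes the law of $n$ samples by at most $0.01$ in total variation, and that of one sample by at most $\varepsilon/10$.

Run the learner at every grid value on the same $n$ samples. With probability at least $3/4$, some output is within $\varepsilon/5$ of the target. Repeat this $O(\log(1/\delta))$ times, obtaining a polynomial number $J$ of candidates.

All candidates can be sampled and evaluated, so the minimum-distance estimate [DL01, Chapter 6] can be computed in polynomial time by simulation. From $O(\varepsilon^{-2}\log(J/\delta))$ fresh samples, with probability $1-\delta/2$, it selects a candidate whose error is at most three times the best error plus $\varepsilon/5$. □

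The exponent of $K$ in Theorem 1.1 is universal but large, and we make no claim that the dependence on $k$ is optimal. The output is improper. All operation counts are for the exact-real model, and we have not proved a finite-bit version of these bounds.

## References

[ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67(6), 2020.

[ADLS17] J. Acharya, I. Diakonikolas, J. Li and L. Schmidt. Sample-optimal density estimation in nearly-linear time. *SODA*, 2017.

[BH13] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

[BMS17] M. Bremner, A. Montanaro and D. Shepherd. Achieving quantum supremacy with sparse and noisy commuting quantum computations. *Quantum* 1:8, 2017.

[CL26] S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

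[CQW26] Y. Cao, H. Qi and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[DDH+09] A. Dasgupta, P. Drineas, B. Harb, R. Kumar and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.* 38(5), 2009.

[Del04] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[DK20] I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[DK25] I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. *FOCS*, 2025.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DWYZ23] N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51(1), 2023.

[HC26] H. He and G. Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.

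[HMT11] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review* 53(2), 2011.

[LL22] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

[MSSW18] A. Munteanu, C. Schwiegelshohn, C. Sohler and D. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ose11] I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33(5), 2011.

[TH26] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZXH] Z. Zheng, C. Xie and Y. He. Learning finite Gaussian location mixtures via gated moments and posterior covers. Preprint.
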